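# A Short Proof of Convergence for Sequential Monte Carlo Methods with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crisan & Doucet (2000) studied a sequential Monte Carlo (SMC) method on path space in which the proposal and the weights may depend on the current particle approximation, the selection may be biased, and a Markov chain Monte Carlo (MCMC) step follows the selection. Assuming bounded weights, Lipschitz dependence on the particle approximation and moment bounds on the selection error, they obtained a mean square error of order $1/N$ for bounded test functions. With further continuity assumptions, they obtained almost sure weak convergence.

We derive both theorems from one recursive inequality, proved in three short lemmas. The continuity and Feller assumptions are not needed, nor is one of the conditions on the weights. The MCMC step may use any fixed kernel preserving the posterior, or a kernel with Lipschitz dependence on the population. For population-dependent kernels, we show by an example that the invariance condition suggested in the original paper is not sufficient.

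**Keywords:** Almost sure convergence, Filtering, Markov chain Monte Carlo, Mean square error, Sequential Monte Carlo.

## 1 Introduction

SMC methods approximate a sequence of posterior distributions by a population of $N$ particles which is repeatedly moved, weighted and resampled. The basic example is the bootstrap filter (Gordon, Salmond & Smith, 1993). Practical algorithms often add adaptive proposals, other selection schemes (Kitagawa, 1996) and MCMC moves (Gilks & Berzuini, 2001). Crisan & Doucet (2000), referred to below as CD, treated all these features together. Their two convergence theorems rest on seven lemmas, arranged in two separate inductions.

Shorter arguments are known in special cases. The shortest we know is in (Rebeschini & van Handel, 2015, Section 1.1); see also (Crisan & Doucet, 2002). It gives the mean square bound for the bootstrap filter when the likelihood is bounded above and below. Beskos, Jasra, Kantas & Thiéry (2016) allow adaptive kernels and weights, and prove a weak law and a central limit theorem under multinomial selection. Finer estimates, under other assumptions and with longer proofs, appear in (Del Moral, 2004; Del Moral & Rio, 2011; Del Moral & Gerber, 2026). We know of no earlier short proof covering the full setting of CD.

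Our purpose is to prove both theorems, in that setting, with about the effort usually spent on the mean square bound for the bootstrap filter. There are three simplifications.

- The error is propagated only once. The propagation uses nothing but monotonicity and the triangle inequality, so the same recursion gives the mean square bound and the almost sure limit. No topology enters the induction.

- The dependence of the weights on the population is removed before they are normalized. The longest calculation in CD, their Lemma 2, becomes two pointwise inequalities without a random denominator, and their condition (12) disappears.

- The importance sampling step and the MCMC step are instances of one operation, and one lemma handles both.

The ingredients are classical. Our mean square distance is a rescaling of the one used by Rebeschini & van Handel (2015). The normalization argument appears there and in (Crisan & Doucet, 2002), and for the bootstrap filter our mean square proof reduces essentially to theirs. The fourth moment estimate and the comparison of an adaptive kernel with its limit are in CD. The separation of local errors from their propagation, and almost sure convergence for measurable test functions in the standard model, can be found in (Del Moral, 2004, Chapter 7). The contribution here is the single argument that joins them.

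Section 2 fixes the model and Section 3 the algorithm. Section 4 states the assumptions and results. Section 5 applies them to an example for which CD could not conclude almost sure convergence, and Section 6 closes with a discussion. The proofs are in the Appendix.

## 2 Problem Statement

Let $E_t \triangleq (\mathbb R^{n_x})^{t+1}$ be the space of signal paths up to time $t$. Test functions are bounded and Borel measurable, and $\|f\|\triangleq\sup_x|f(x)|$. For a measure $\mu$ and a Markov kernel $M$, write
$$(\mu,f)\triangleq\int f\,d\mu,\qquad Mf(x)\triangleq\int M(x,dz)f(z),\qquad (\mu M,f)\triangleq(\mu,Mf).$$

The observations are fixed and omitted from the notation. The model consists of an initial law $\pi_0$, Markov kernels $k_t$ from $E_{t-1}$ to $E_t$, and likelihoods $g_t:E_t\to[0,\infty)$. Both $k_t$ and $g_t$ may depend on the whole path. The posterior distributions $\pi_t$ are given by

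**Bayes' recursion.** For $t\ge1$,
$$\rho_t=\pi_{t-1}k_t,\qquad (\pi_t,f)=\frac{(\rho_t,g_tf)}{Z_t},\qquad Z_t\triangleq(\rho_t,g_t)\in(0,\infty).$$

## 3 A Sequential Monte Carlo Method

### 3.1 Algorithm

Let $M=(M^\mu)$ be a family of Markov kernels indexed by probability measures. To *move by $M$* a population with empirical measure $\eta^N$ is to draw $N$ new particles which, given the past, are independent and have laws averaging to $\eta^NM^{\eta^N}$. The usual way is to replace each particle $x$ by a draw from $M^{\eta^N}(x,\cdot)$. Drawing all the particles from the mixture $\eta^NM^{\eta^N}$ is also allowed.

For every probability measure $\mu$ on $E_{t-1}$, we are given an importance kernel $\Xi_t^\mu$ from $E_{t-1}$ to $E_t$ and a function $h_t^\mu\ge0$ on $E_t$. As in CD, $\rho_t$ has density $h_t^{\pi_{t-1}}$ with respect to $\widetilde\rho_t\triangleq\pi_{t-1}\Xi_t^{\pi_{t-1}}$. Put
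$$w_t^\mu\triangleq g_th_t^\mu/Z_t,\qquad w_t\triangleq w_t^{\pi_{t-1}}.$$
Bayes' recursion then reads
$$(\pi_t,f)=(\widetilde\rho_t,w_tf).\tag{1}$$
We are also given MCMC kernels $K_t=(K_t^\mu)$ on $E_t$. All these objects are assumed to depend measurably on the particles. The algorithm does not require the value of $Z_t$.

**Step 0: Initialization.** Draw $N$ independent particles from $\pi_0$, with empirical measure $\pi_0^N$. Then repeat the next three steps for $t=1,2,\dots$

**Step 1: Importance sampling.** Move the population by $\Xi_t$. Call the new particles $\widetilde x^{(i)}$ and their empirical measure $\widetilde\rho_t^N$. Set
$$\overline\pi_t^N\triangleq\sum_{i=1}^N\overline w_t^{(i)}\delta_{\widetilde x^{(i)}},\qquad \overline w_t^{(i)}\propto w_t^{\pi_{t-1}^N}(\widetilde x^{(i)}),\qquad\sum_{i=1}^N\overline w_t^{(i)}=1.$$
If all the weights vanish, take $\overline w_t^{(i)}=1/N$.

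**Step 2: Selection.** Replace $\widetilde x^{(i)}$ by $N_t^{(i)}$ copies of itself, where $\sum_iN_t^{(i)}=N$. Call the resulting empirical measure $\ddot\pi_t^N$.

**Step 3: MCMC.** Move the selected population by $K_t$. Call the resulting empirical measure $\pi_t^N$.

### 3.2 Implementation Issues

Only the MCMC step needs comment. Ordinarily $K_t$ is a fixed kernel with $\pi_tK_t=\pi_t$. This is the case treated by the proofs in CD, whose Lemmas 4 and 7 use $K_tf$ as a non-random function of one particle.

CD also allow the new particles to be drawn from a kernel of the whole population, subject only to
$$\int K_t\left(\{x^{(j)}\}_{j=1}^N,\cdot\right)\prod_{j=1}^N\pi_t(dx^{(j)})=\pi_t.\tag{2}$$
In that generality, both convergence statements are false.

**Proposition 1** *There are a model and an algorithm satisfying Assumptions 1-A, 2-A, 1-B and 2-B of CD, with a Feller kernel satisfying (2) in Step 3, such that for some bounded continuous $f$ and every $N$,*
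$$|(\pi_1^N,f)-(\pi_1,f)|=\tfrac12\quad\text{almost surely.}$$

Dependence on the population must therefore be restricted. Assumption 3 below does this, and it holds for every fixed invariant kernel.

## 4 Convergence Study

The particle systems for different $N$ are defined on one probability space, with arbitrary dependence between them. We measure a sequence $U=(U_N)_{N\ge1}$ of real random variables in either of two ways, each with an associated constant $s$:
$$\begin{aligned}
&\text{Case A:}&[U]&\triangleq\sup_N\left(N\,E[U_N^2]\right)^{1/2},&s&\triangleq1;\\
&\text{Case B:}&[U]&\triangleq E\Big[\limsup_{N\to\infty}|U_N|\Big],&s&\triangleq0.
\end{aligned}$$
In Case A, $[U]<\infty$ is a mean square bound of order $1/N$. In Case B, $[U]=0$ means that $U_N\to0$ almost surely. In both cases, for constants $a,b\ge0$ and with $0\cdot\infty=0$,
$$|U_N|\le a|V_N|+b|V_N'|\ \text{ for all }N\quad\Longrightarrow\quad[U]\le a[V]+b[V'].\tag{3}$$
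This follows from Minkowski's inequality in Case A and from subadditivity of the upper limit in Case B.

For two sequences of random finite measures, define
$$D(\eta^N,\zeta^N)\triangleq\sup_{\|f\|\le1}\left[(\eta^N-\zeta^N,f)\right],$$
where the supremum is over non-random $f$. This number depends on the two sequences as a whole. By (3), $D$ satisfies the triangle inequality, and $[(\eta^N-\zeta^N,f)]\le\|f\|\,D(\eta^N,\zeta^N)$ for every test function $f$.

### 4.1 Bounds for mean square errors

Call a family $(M^\mu)$ *$d$-Lipschitz at $\eta$* if, for each $f$ with $\|f\|\le1$, there is an $f'$ with $\|f'\|\le1$ such that
$$\|M^\mu f-M^\eta f\|\le d\,|(\mu-\eta,f')|\quad\text{for all }\mu.\tag{4}$$

**Assumptions.** The following hold for each $t\ge1$, with finite non-random constants independent of $N$.

**1.** *Importance distribution and weights.* The family $\Xi_t$ is $d_t$-Lipschitz at $\pi_{t-1}$, the function $w_t$ is bounded, and there is a test function $u_t$ such that
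$$\|w_t^\mu-w_t\|\le|(\mu-\pi_{t-1},u_t)|\quad\text{for all }\mu.\tag{5}$$

**2-A.** *Selection scheme.* Let $\mathcal F_t^N$ be the history up to the end of Step 1 at time $t$. With $p=2$ and $\alpha=1$, for all $q\in\mathbb R^N$,
$$E\left[\Big|\sum_{i=1}^N\big(N_t^{(i)}-N\overline w_t^{(i)}\big)q^{(i)}\Big|^p\,\middle|\,\mathcal F_t^N\right]\le C_tN^\alpha\max_i|q^{(i)}|^p.\tag{6}$$

**3.** *MCMC kernel.* The family $K_t$ is $d_t'$-Lipschitz at $\pi_t$, and $\pi_tK_t^{\pi_t}=\pi_t$. A fixed invariant kernel satisfies this with $d_t'=0$.

Assumption 1 is implied by each of CD's Assumptions 1-A and 1-B: take $\nu=\pi_{t-1}$ in their (10) and (11), and $u_t=f^h/Z_t$. Assumption 2-A is their (13). We have made explicit the readings used in their proofs: $f'$ does not depend on $\mu$, the function $f^h$ is bounded, and the selection bound holds given the particles.

The three lemmas below hold in both Case A and Case B.

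**Lemma 1** *For each $N$, let $\zeta^N$ be the empirical measure of $N$ particles that are independent given a $\sigma$-field $\mathcal G_N$, and let $\lambda^N$ be the average of their conditional laws. Then*
$$D(\zeta^N,\lambda^N)\le s.$$

**Lemma 2** *Let $M$ be $d$-Lipschitz at a non-random probability measure $\eta$, and let $\zeta^N$ be obtained from $\eta^N$ by a move by $M$. Then*
$$D(\zeta^N,\eta M^\eta)\le s+(1+d)\,D(\eta^N,\eta).$$

**Lemma 3** *Under Assumption 1,*
$$D(\overline\pi_t^N,\pi_t)\le2\|u_t\|\,D(\pi_{t-1}^N,\pi_{t-1})+2\|w_t\|\,D(\widetilde\rho_t^N,\widetilde\rho_t).$$

Write $\varepsilon_t\triangleq D(\pi_t^N,\pi_t)$ for the total error and $r_t\triangleq D(\ddot\pi_t^N,\overline\pi_t^N)$ for the selection error. Lemma 1 gives $\varepsilon_0\le s$. Under Assumptions 1 and 3, apply Lemma 2 to Step 3, the triangle inequality to Step 2, and Lemmas 3 and 2 to Step 1. The result is
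$$\boxed{\ \varepsilon_t\le s+(1+d_t')\Big(r_t+2\|u_t\|\,\varepsilon_{t-1}+2\|w_t\|\big(s+(1+d_t)\varepsilon_{t-1}\big)\Big).\ }\tag{7}$$
Case A of this inequality gives the first theorem.

**Theorem 1** *Under Assumptions 1, 2-A and 3, for each $t\ge0$ there is a finite constant $c_t$ such that, for all $N\ge1$ and all bounded measurable $f$ on $E_t$,*
$$E\left[\big((\pi_t^N,f)-(\pi_t,f)\big)^2\right]\le c_t\frac{\|f\|^2}{N}.$$

### 4.2 Convergence of empirical measures

Only the selection assumption changes. We use condition (14) of CD.

**2-B.** *Selection scheme.* For each $t\ge1$, inequality (6) holds for some $p>1$ and $\alpha<p-1$.

Case B of (7) gives the second theorem.

**Theorem 2** *Under Assumptions 1, 2-B and 3, for each $t\ge0$ and each bounded measurable $f$ on $E_t$, we have $(\pi_t^N,f)\to(\pi_t,f)$ almost surely. Moreover, with probability one, $\pi_t^N\to\pi_t$ weakly for all $t\ge0$.*

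## 5 Application

Section 5 of CD concerns speech enhancement. An autoregression with time-varying coefficients is observed in Gaussian noise of variance $\sigma_w^2>0$, and the particles are paths of coefficients. The algorithm uses the prior as proposal, stratified selection and a Metropolis-Hastings step. CD could not apply their almost sure theorem, because it requires a Feller MCMC kernel. The assumptions above are easily checked.

The proposal and the weights do not depend on $\mu$, and $h_t^\mu=1$. The likelihood $g_t$ is a Gaussian predictive density with variance at least $\sigma_w^2$, so it is bounded. Thus Assumption 1 holds with $d_t=0$ and $u_t=0$. The Metropolis-Hastings kernel is fixed and preserves $\pi_t$, so Assumption 3 holds.

Stratified selection uses an independent uniform variable in each of $N$ equal subintervals of $[0,1]$. The $N$ selected indices are therefore conditionally independent, and their laws average to $(\overline w_t^{(i)})_i$. Apply the moment bounds (8) of the Appendix to these indices and the function $i\mapsto q^{(i)}$. This gives (6) with $(p,\alpha,C_t)=(2,1,1)$ and with $(4,2,4)$.

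Both theorems thus hold with the Metropolis-Hastings step included. The independence of the uniform variables matters: systematic selection, which uses only one, can fail to be consistent (Gerber, Chopin & Whiteley, 2019).

## 6 Discussion

Inequality (7) bounds the error at time $t$ by a linear combination of the previous error, the sampling error and the selection error. In Case A these are all finite, which is Theorem 1. In Case B they are all zero, which is Theorem 2. Since the induction runs over all bounded measurable functions, the kernels and weights need not preserve continuity. As in CD, the constant $c_t$ may grow with $t$, and no uniformity in time is claimed.

## A Proofs of Lemmas and Theorems

In the proofs of the lemmas, $f$ is a non-random function with $\|f\|\le1$.

**Proof of Lemma 1.** Call the particles $\xi^{(i)}$ and put $V_i\triangleq f(\xi^{(i)})-E[f(\xi^{(i)})\mid\mathcal G_N]$, so that
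$$\Delta_N\triangleq(\zeta^N-\lambda^N,f)=\frac1N\sum_{i=1}^NV_i.$$
Given $\mathcal G_N$, the $V_i$ are independent and centred, have variance at most $1$, and satisfy $|V_i|\le2$. Expanding the powers gives
$$E[\Delta_N^2\mid\mathcal G_N]\le\frac1N,\qquad E[\Delta_N^4\mid\mathcal G_N]\le\frac{4N+3N(N-1)}{N^4}\le\frac4{N^2}.\tag{8}$$
The first bound settles Case A. By the second, $\sum_N\Delta_N^4$ has finite expectation, so $\Delta_N\to0$ almost surely. This settles Case B. ■

**Proof of Lemma 2.** Write
$$(\zeta^N-\eta M^\eta,f)=(\zeta^N-\eta^NM^{\eta^N},f)+(\eta^N,M^{\eta^N}f-M^\eta f)+(\eta^N-\eta,M^\eta f).$$
Lemma 1 applies to the first term. By (4), the second is at most $d\,|(\eta^N-\eta,f')|$ in absolute value. The functions $f'$ and $M^\eta f$ are non-random and bounded by $1$, so (3) gives the claim. ■

**Proof of Lemma 3.** Define the unnormalized measure $\gamma^N$ by $(\gamma^N,f)\triangleq(\widetilde\rho_t^N,w_t^{\pi_{t-1}^N}f)$. By (5) and (1),
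$$|(\gamma^N-\pi_t,f)|\le|(\pi_{t-1}^N-\pi_{t-1},u_t)|+|(\widetilde\rho_t^N-\widetilde\rho_t,w_tf)|.\tag{9}$$
We have $\gamma^N=(\gamma^N,1)\,\overline\pi_t^N$, even when all the weights vanish. Hence
$$|(\overline\pi_t^N-\gamma^N,f)|=|1-(\gamma^N,1)|\,|(\overline\pi_t^N,f)|\le|(\gamma^N-\pi_t,1)|.\tag{10}$$
By (10) and the triangle inequality, $D(\overline\pi_t^N,\pi_t)\le2D(\gamma^N,\pi_t)$. Applying (3) to (9) completes the proof. ■

**Proof of Theorem 1.** The vector $q^{(i)}=f(\widetilde x^{(i)})$ is $\mathcal F_t^N$-measurable, so (6) gives
$$E\left[|(\ddot\pi_t^N-\overline\pi_t^N,f)|^p\right]\le C_tN^{\alpha-p}\|f\|^p.\tag{11}$$
Work in Case A. With $p=2$ and $\alpha=1$, (11) says that $r_t\le\sqrt{C_t}$. Since $\varepsilon_0\le1$, induction in (7) shows that every $\varepsilon_t$ is finite. Take $c_t=\varepsilon_t^2$. ■

**Proof of Theorem 2.** Work in Case B. Since $\alpha-p<-1$, the bound (11) is summable in $N$. Thus $(\ddot\pi_t^N-\overline\pi_t^N,f)\to0$ almost surely for each $f$, that is, $r_t=0$. Since $s=\varepsilon_0=0$, (7) gives $\varepsilon_t=0$ for all $t$, which is the first assertion.

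There are countably many finite unions $O$ of open boxes with rational corners. So, outside one null set, $\pi_t^N(O)\to\pi_t(O)$ for all $t$ and all such $O\subset E_t$. Every open $G\subset E_t$ is an increasing union of such sets $O_m$, and therefore
$$\liminf_N\pi_t^N(G)\ge\sup_m\pi_t(O_m)=\pi_t(G).$$
By the portmanteau theorem, this inequality for all open $G$ is equivalent to weak convergence. ■

**Proof of Proposition 1.** Take $n_x=1$ and $\pi_0=\delta_0$. Let $k_1$ append an independent fair bit $x_1\in\{0,1\}$, and let $g_1$ be a positive constant. Then $\pi_1$ is uniform on $\{(0,0),(0,1)\}$. Take $\Xi_1^\mu=k_1$, $h_1^\mu=1$ and $N_1^{(i)}=1$. The proposal is Feller, the weights are constant, neither depends on $\mu$, and the selection error is zero. The four assumptions of CD therefore hold.

Let $\varphi(z)$ be the distance from $z\in\mathbb R$ to the nearest even integer, and set
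$$K_1\left(\{x^{(j)}\}_{j=1}^N,\cdot\right)\triangleq\delta_{(0,b)},\qquad b\triangleq\varphi\Big(\sum_{j=1}^Nx_1^{(j)}\Big).$$
This kernel is Feller because $\varphi$ is continuous. It satisfies (2) because the parity of a sum of independent fair bits is a fair bit. After Step 3, however, all the particles equal $(0,b)$, with $b\in\{0,1\}$. For $f(x_0,x_1)=\varphi(x_1)$ we get $(\pi_1^N,f)=b$, whereas $(\pi_1,f)=1/2$. ■

**Remark 1** *Remark 2 of CD announces a variant for joint kernels which preserve $\pi_t^{\otimes N}$, have identical marginals and satisfy a covariance bound. These conditions are also insufficient. In the model above, replace the bit by a uniform variable on $[0,1]$. For $N\ge2$, let the selection replace particle 2 by a copy of particle 1; the sum in (6) is then $q^{(1)}-q^{(2)}$, so 2-A and 2-B hold. Let the joint kernel draw a fresh independent sample from $\pi_1$ when its inputs are distinct, and send every particle to the origin otherwise. It preserves $\pi_1^{\otimes N}$, has identical marginals and has zero conditional covariances. Yet $\pi_1^N=\delta_{(0,0)}$ for all $N\ge2$.*
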